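# SHARP LOWER BOUNDS OF MEAN ERROR FOR REGRESSION ESTIMATES WITH EVEN KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q_n$ be the kernel estimate of $Q(x)=E(Y|X=x)$, $x\in R^r$, and let $D(Q_n)$ be its mean absolute error given the sample. The kernel is an even, bounded density, bounded below near the origin and with light tails. The bandwidths are nonrandom, with $h\to0$ and $nh^r\to\infty$. Suppose that $Y$ is bounded and is not a function of $X$, that $X$ has a density $f$, and that $Q$ is nonconstant on a ball where $f$ is bounded away from zero. We prove an exponential inequality which gives $n^{(r+2)/(3r+4)}D(Q_n)\to\infty$ a.s., and we show that no lower bound of larger order holds for all such laws. We also find the best exponent for $f\in L^p$. It changes form at $p=2r/(r-2)$ and equals the familiar $2/(r+4)$ only at $p=\infty$. In general, sharpness is proved along subsequences. For compactly supported radial kernels and every $r\ge3$, an explicit law has best rate $n^{-1/3}$ along the full sequence.

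## 1. INTRODUCTION

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $R^r\times R$. Write $F$ for the law of $X$ and $Q(x)=E(Y|X=x)$. The Nadaraya–Watson estimate and its mean error given the sample are

$$Q_n(x)=\frac{\sum_{i=1}^nK((X_i-x)/h)Y_i}{\sum_{i=1}^nK((X_i-x)/h)},\qquad D(Q_n)=\int|Q_n-Q|\,dF .$$

When the denominator vanishes, $Q_n(x)$ is the mean of the $Y_i$.

Devroye and Wagner (1980) gave conditions for $D(Q_n)\to0$ a.s. Zhao (1985) obtained

$$P\{D(Q_n)\ge\varepsilon\}\le e^{-cn}\quad\text{for large }n. \tag{1}$$

His theorem covers bounded $Y$, an arbitrary design density, any bandwidths with $h\to0$ and $nh^r\to\infty$, and any density $K$, possibly unbounded, that is bounded below near the origin. For regular kernels, Devroye and Krzyżak (1989) removed the assumption of a design density.

How fast can $\varepsilon$ shrink with $n$ while the probability in (1) stays small? In the worst case no rate is guaranteed (Devroye, 1982). We study the best case, and so seek a lower bound valid at each individual law. In univariate density estimation with nonnegative kernels, Devroye and Penrod (1984) proved such a bound, of order $n^{-2/5}$. We know of no counterpart for regression. Minimax bounds (Stone, 1982) concern the worst law in a class, and exact $L_1$ rates (Wand, 1990) require smoothness.

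The usual expansion suggests the answer $n^{-2/(r+4)}$. We show that this is right for bounded densities and kernels, but wrong in Zhao's generality. The answer depends on the set where the density is large, which his Lemma 2 allows one to discard for fixed $\varepsilon$. It also depends on whether $K$ is bounded.

We use the following conditions, with $|\cdot|$ the Euclidean norm.

(i) $K$ is an even, square integrable probability density. For some $\alpha,\rho>0$ we have $K(x)\ge\alpha$ when $|x|\le\rho$, and $K(x)=O(|x|^{-r-3})$ at infinity.

(ii) $h=h_n$ is nonrandom, $h\to0$ and $nh^r\to\infty$.

(iii) $Y$ is bounded and $P\{Y\ne Q(X)\}>0$.

(iv) $F$ has a density $f$. On some ball $B$, $f$ is bounded away from zero and $Q$ is not a.e. constant.

No smoothness is assumed. A condition like (iv) is needed: if $K$ has compact support and $Q$ is constant on each of several separated clusters, there is no bias for small $h$.

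For $1\le p<\infty$ put

$$a_p=\begin{cases}r/p,&(r-2)p\le2r,\\ 2/(p-2),&(r-2)p>2r,\end{cases}\qquad \gamma_p=\frac{2+a_p}{4+2a_p+r}. \tag{2}$$

Thus $\gamma_1=(r+2)/(3r+4)$, and $\gamma_p\downarrow2/(r+4)$ as $p\to\infty$. Call $p$ *critical* if $(r-2)p=2r$.

**Theorem 1.** Assume (i)–(iv).

(a) If $K$ is bounded and $f\in L^p$, $1\le p<\infty$, then for every $L>0$ and all large $n$,

$$P\{D(Q_n)\le Ln^{-\gamma_p}\}\le\exp(-Ln^{1-2\gamma_p}).$$

Hence $n^{\gamma_p}D(Q_n)\to\infty$ a.s. The case $p=1$ puts no further restriction on $f$.

(b) If $K$ and $f$ are bounded, then for some $c>0$ and all large $n$,

$$P\{D(Q_n)\le cn^{-2/(r+4)}\}\le\exp(-cn^{r/(r+4)}).$$

(c) In every case, $n^{1/2}D(Q_n)\to\infty$ in probability.

The order in (b) is attained by the classical smooth examples. To state the sharpness of (a) and (c), let $S=[0,1]^r$. Let $\mathcal P_p$ consist of the laws with $Y\in\{0,1\}$ and $X\in S$ such that $f\in L^p$, $f\ge1/2$ on $S$, and $1/4\le Q\le3/4$. It is complete under the metric $\|f-f'\|_p+\|Q-Q'\|_{L^2(S)}$.

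**Theorem 2.** Assume (i), let $\varepsilon_n>0$, and consider either of the following cases.

(a) $K$ is bounded, $1\le p<\infty$, and $\limsup n^{\gamma_p}\varepsilon_n=\infty$. If $p$ is critical, assume further that $\limsup n^{\gamma}\varepsilon_n=\infty$ for some $\gamma<\gamma_p$.

(b) $K(x)\asymp|x|^{-\tau}$ near the origin with $0<\tau<r/2$, $p=1$, and $\limsup n^{1/2}\varepsilon_n=\infty$.

Then there are bandwidths satisfying (ii), and a dense $G_\delta$ set of laws in $\mathcal P_p$ satisfying (iii) and (iv), for which

$$\liminf_{n\to\infty}ED(Q_n)/\varepsilon_n=0 .$$

Thus, for a bounded kernel satisfying (i), $D(Q_n)/\varepsilon_n\to\infty$ in probability for all laws and bandwidths satisfying (ii)–(iv) **if and only if** $\varepsilon_n=O(n^{-(r+2)/(3r+4)})$. For the kernels in (b), which include the interpolating kernels of Belkin, Rakhlin and Tsybakov (2019), the condition is $\varepsilon_n=O(n^{-1/2})$.

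Rates faster than $n^{-2/(r+4)}$ also occur along the full sequence.

**Theorem 3.** Let $K$ satisfy (i) and be bounded, radial and compactly supported. Suppose that either $r\ge3$ and $a=r-2$, or $r\le2$ and $0<a<r$. Put $\gamma=(2+a)/(4+2a+r)$. There is an explicit law satisfying (iii) and (iv), with $f\in L^p$ for $1\le p<r/a$, such that

$$ED(Q_n)=O(n^{-\gamma})\quad\text{for }h=n^{-1/(4+2a+r)} .$$

For this law, $\liminf n^{\gamma}D(Q_n)>0$ a.s. for all bandwidths satisfying (ii).

Here $\gamma=\gamma_{r/a}$. For $r\ge3$ the law is a two-class problem with multivariate Laplace densities, and $\gamma=1/3$ in every dimension. We do not know whether $\gamma_1$ can be approached along the full sequence when $r\ge3$.

The proofs use the symmetry of the kernel averaging operator, familiar from diffusion maps (Coifman and Lafon, 2006). Symmetry forces the bias, weighted by the smoothed density, to have mean size at least of order $h^2$. The unweighted bias can be smaller only if it sits where the density is large. To put it there we adapt an idea of Calder and Slepčev (2020), who used singular weights to make graph Laplacians respect isolated labels. Section 2 contains the lemmas and Section 3 the proofs of the theorems.

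## 2. SOME LEMMAS

Condition (i) is assumed throughout. After an affine change, $0\le Y\le1$. We write $\lambda$ for Lebesgue measure, $I_A$ for an indicator, and $c,C$ for positive constants independent of $n$ and $h$. Put $K_h(x)=h^{-r}K(x/h)$, and likewise for $K^2$ and other kernels. Define

$$f_h=K_h*f,\qquad \bar Q_h=K_h*(fQ)/f_h,\qquad \hat f(x)=\frac1n\sum_i K_h(X_i-x),$$

$$R_n(x)=\frac1n\sum_iK_h(X_i-x)(Y_i-Q(x))=\hat f(x)\,(Q_n(x)-Q(x)).$$

If $x$ lies in a cube $W$ of diameter at most $\rho h$, then

$$f_h(x)\ge\alpha h^{-r}F(W). \tag{3}$$

The first lemma is a nonlocal Poincaré inequality of a known type; see Ponce (2004).

**Lemma 1.** Let $W$ be a ball or cube of diameter $d\ge\rho h$. For $v\in L^2(W)$,

$$\iint_{W^2}(v(x)-v(y))^2dxdy\le Cd^{r+2}h^{-2}\iint_{W^2}K_h(x-y)(v(x)-v(y))^2dxdy,$$

where $C$ depends only on $r,\alpha,\rho$.

*Proof.* Let $N=\lceil d/(\rho h)\rceil\le2d/(\rho h)$ and $x_j=x+j(y-x)/N$. Then

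$$(v(x)-v(y))^2\le N\sum_{j=1}^N(v(x_j)-v(x_{j-1}))^2 .$$

The map $(x,y)\mapsto(x_{j-1},x_j)$ has Jacobian $N^{-r}$. It sends $W^2$ into the part of $W^2$ where $K_h\ge\alpha h^{-r}$. So the inequality holds with the factor $N^{r+2}h^r/\alpha$. ∎

**Lemma 2.** Put $b(h)=\int|\bar Q_h-Q|f$ and $V(h)=\int((K^2)_h*f)^{1/2}f/f_h$. Then

$$ED(Q_n)\le b(h)+2V(h)(nh^r)^{-1/2}.$$

If $K$ is bounded, then $V(h)\le C\int ff_h^{-1/2}$.

*Proof.* We have $f_h|Q_n-\bar Q_h|\le|\hat f\,(Q_n-\bar Q_h)|+|\hat f-f_h|$. Each term on the right is the modulus of an average of $n$ independent centred variables with variance at most $h^{-r}(K^2)_h*f$. Take expectations, divide by $f_h$ and integrate. For the last claim use $(K^2)_h*f\le(\sup K)f_h$. ∎

**Lemma 3.** Under (ii)–(iv) there is $\delta\in(0,1)$ such that, for large $n$, some set $A$ with $\lambda(A)\ge\delta$ satisfies

$$f\ge\delta,\qquad f_h\le1/\delta,\qquad E|R_n|\ge\tfrac14\delta^{1/2}(nh^r)^{-1/2}\quad\text{on }A .$$

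*Proof.* Choose $M$ so that $\tilde K=KI_{\{K\le M\}}$ is not a.e. zero. Put $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ and $s_h=(\tilde K^2)_h*(\sigma^2f)$. In $L^1$ we have $f_h\to f$ and $s_h\to\|\tilde K\|_2^2\sigma^2f$, and the latter limit is nonzero by (iii). So for some $\delta$, the set $A=\{f\ge\delta,\ f_h\le1/\delta,\ s_h\ge\delta\}$ has measure at least $\delta$ for all small $h$.

Fix $x\in A$ and let $Z=\sum_i\tilde K_h(X_i-x)(Y_i-Q(X_i))$. Given the $X_i$, we can write $nR_n(x)=Z+Z'+z$, with $Z,Z'$ independent and centred and $z$ constant. Conditionally,

$$E|Z+Z'+z|\ge E|Z+z|\ge\max(|z|,E|Z|-|z|)\ge E|Z|/2 .$$

Unconditionally, $v=EZ^2=nh^{-r}s_h(x)\ge\delta nh^{-r}$. For large $n$,

$$EZ^4\le3v^2+M^2h^{-2r}v\le4v^2 .$$

Hölder's inequality gives $E|Z|\ge v^{3/2}(EZ^4)^{-1/2}\ge v^{1/2}/2$. ∎

**Lemma 4.** Assume (ii)–(iv) and let $K$ be bounded. Let $H=H_n\ge1$ and $G=\{f_h\le H\}$, and suppose that

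$$\int_{G^c}ff_h=o(h^2). \tag{4}$$

Then for large $n$,

$$\int_G|ER_n|f\ge ch^2,\qquad \sup K_h*(fI_G)\le CH .$$

The constants depend only on $K$ and the law.

*Proof.* Since $0\le Q\le1$,

$$\int_G|ER_n|f\ge\int_{x\in G}\int_{y\in R^r}K_h(x-y)\,Q(x)(Q(x)-Q(y))f(x)f(y)\,dydx .$$

The part with $y\notin G$ is $o(h^2)$ by (4). As $K$ is even, the rest equals

$$\frac12\iint_{G^2}K_h(x-y)(Q(x)-Q(y))^2f(x)f(y)\,dxdy .$$

With $m=\inf_Bf>0$, this is at least

$$\frac{m^2}2\Big\{\iint_{B^2}K_h(x-y)(Q(x)-Q(y))^2dxdy-2\lambda(B\setminus G)\Big\}.$$

The last double integral is at least $ch^2$, by Lemma 1 and (iv). Also $ff_h\ge m$ on $B\setminus G$, so $\lambda(B\setminus G)=o(h^2)$. This proves the first claim.

For the second, tile $R^r$ by cubes $W$ of diameter $\rho h$. By (3), $F(W\cap G)\le h^rH/\alpha$. By (i) and boundedness, $\sum_W\sup_{y\in W}K((x-y)/h)\le C$ for all $x$. ∎

**Lemma 5.** Assume (ii)–(iv) and put $\Delta_n=(nh^r)^{-1/2}$. For large $n$,

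$$P\{D(Q_n)\le c\Delta_n\}\le\exp(-cn\Delta_n^2). \tag{5}$$

Under the assumptions of Lemma 4, (5) also holds with $\Delta_n=(nh^r)^{-1/2}+h^2/H$. In both cases $c$ depends only on $K$ and the law.

*Proof.* Let $0\le w\le f$ and $T\ge1$, with $f_h\le T$ on $\{w>0\}$. Since $|R_n|\le2T|Q_n-Q|+(\hat f-2T)_+$,

$$D(Q_n)\ge U(w,T):=\frac1{2T}\int\big\{|R_n|-(\hat f-2T)_+\big\}w .$$

Replacing one observation changes $U(w,T)$ by at most $2(nT)^{-1}\sup K_h*w$. On $\{w>0\}$ we have $(\hat f-2T)_+\le(\hat f-f_h)^2/T$. Hence

$$E\int(\hat f-2T)_+w\le\frac1{Tnh^r}\int((K^2)_h*f)\,w\le\frac C{nh^r},$$

provided that $w\le1$ or $K$ is bounded.

Take $U_1=U(\delta I_A,1/\delta)$ and, under the assumptions of Lemma 4, $U_2=U(fI_G,H)$. By Lemmas 3 and 4, one observation changes each of these by at most $C/n$, and for large $n$,

$$EU_1\ge c(nh^r)^{-1/2},\qquad EU_2\ge ch^2/H-C(nh^r)^{-1}.$$

Let $U=U_1$ in the first case and $U=(U_1+U_2)/2$ in the second. Then $D(Q_n)\ge U$ and $EU\ge c\Delta_n$ for large $n$. For a function of $n$ independent variables with differences at most $C/n$, McDiarmid's (1989) inequality states that $P\{U\le EU-t\}\le\exp(-2nt^2/C^2)$. Take $t=EU/2$. ∎

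The next lemma describes the peaks that will be added to a density. The first sum in (6) controls their $L^p$ norm. The second controls how much a function of small energy can vary between the base of a peak and its top.

**Lemma 6.** Let $a=a_p$ if $p$ is not critical, and let $0<a<a_p$ otherwise. For each $J\ge1$ there are numbers $T_j>0$ and sets $S=A_0\supset\dots\supset A_J$ with the following properties. Each $A_j$ is a union of dyadic cubes of side $2^{-j}$. Either $A_{j+1}=A_j$, or $A_{j+1}$ consists of exactly one dyadic child of each cube of $A_j$. With $C$ independent of $J$,

$$\sum_{j=0}^JT_j^p\lambda(A_j)\le C,\qquad\sum_{j=0}^J\frac{2^{-j}}{T_j\lambda(A_j)^{1/2}}\le C,\qquad T_J=2^{aJ}. \tag{6}$$

*Proof.* We have $pa\le r$ and $(p-2)a\le2$, and at least one of these inequalities is strict. Let $e_j=\min(j,J-j)$ and

$$t_j=\begin{cases}paj,&(p-2)a<2,\\ pa(j-2\kappa e_j),&(p-2)a=2,\end{cases}\qquad T_j=2^{t_j/p-\kappa e_j}.$$

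For small $\kappa>0$ we have $0\le t_{j+1}-t_j\le r$. Keep only one child of each cube at the steps where $\lfloor t_j/r\rfloor$ increases. Then $2^{-t_j}\le\lambda(A_j)\le2^{r-t_j}$.

The terms of the first sum are at most $2^{r-p\kappa e_j}$. Those of the second are at most $2^{-j+(1/2-1/p)t_j+\kappa e_j}$. This is at most $2^{-(1-(p-2)a/2-\kappa)j}$ in the first case, and equals $2^{-\kappa e_j}$ in the second. For small $\kappa$ both sums are bounded. ∎

**Lemma 7.** Let $p,a$ be as in Lemma 6, and let $\mathcal O\subset\mathcal P_p$ be open and nonempty. If $K$ is bounded, there is $C$ such that for every small $h$ and every $n$, some law in $\mathcal O$ satisfies

$$ED(Q_n)\le C\{h^{2+a}+(nh^r)^{-1/2}\}.$$

If $p=1$ and $K$ is as in Theorem 2(b), the same holds without the term $h^{2+a}$.

*Proof.* By approximation, $\mathcal O$ contains a pair $(f^\circ,Q^\circ)$ with $f^\circ$ bounded, $\inf_Sf^\circ>1/2$ and $Q^\circ$ Lipschitz. We shall choose a small $\theta\in(0,1/4]$, then a small $\ell$ with $1/\ell$ an integer, and then take $h$ small. In Steps 1–3 the constants do not depend on $\theta$ or $\ell$.

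*Step 1: the density.* Divide $S$ into cubic cells $\Gamma$ of side $\ell$. Let $\phi$ be the piecewise linear map of $[0,1]$ that fixes the multiples of $\ell$ and sends the middle half of each intervening interval to its midpoint. Put $Q^*(x)=Q^\circ(\phi(x_1),\dots,\phi(x_r))$. Then $|Q^*-Q^\circ|\le C\ell$, and $Q^*$ is $C$-Lipschitz. In each cell it is constant on the concentric cube of side $\ell/2$.

Define $J$ by $\rho h/2<\sqrt r\,\theta\ell\,2^{-J}\le\rho h$. Map $S$ by dilation and translation onto the cube of side $\theta\ell$ concentric with $\Gamma$, and let $A_j^\Gamma$ be the image of $A_j$. Put

$$g=\max_{\Gamma,j}T_jI_{A_j^\Gamma},\qquad \tilde f=f^\circ+g,\qquad f=\tilde f\Big/\!\int\tilde f .$$

By (6), $\|g\|_p^p\le C\theta^r$. So for small $\theta$ we have $f\ge1/2$ on $S$ and $\|f-f^\circ\|_p\le C\theta^{r/p}$.

Let $\pi$ be the uniform probability density on $\Omega=\bigcup_\Gamma A_J^\Gamma$. For a cube $W\subset S$ define

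$$\mathcal E_W(v)=\frac1{2h^2}\iint_{W^2}K_h(x-y)(v(x)-v(y))^2\tilde f(x)\tilde f(y)\,dxdy,$$

and write $\mathcal E=\mathcal E_S$.

*Step 2: two energy estimates.* We claim that for small $h$,

$$\mathcal E(Q^*)\le C, \tag{7}$$

$$\int_Sv^2\le C\theta^{-r}\ell^2\mathcal E(v)+3\int v^2\pi\qquad\text{for all }v\in L^2(S). \tag{8}$$

In (7), the term $f^\circ(x)f^\circ(y)$ contributes at most $C\int|z|^2K(z)dz$. If $x$ or $y$ lies in the support of $g$ and $Q^*(x)\ne Q^*(y)$, then $|x-y|\ge\ell/8$, and so $K_h(x-y)\le Ch^3\ell^{-r-3}$. The remaining terms therefore contribute at most $Ch\ell^{-r-3}$. This proves (7).

For (8), fix $\Gamma$ and let $\bar v_j$ be the Lebesgue mean of $v$ over $A_j^\Gamma$. Jensen's inequality, Lemma 1 and $\tilde f\ge1/2$ give

$$\int_\Gamma(v-\bar v_0)^2\le(\theta\ell)^{-r}\iint_{\Gamma^2}(v(x)-v(y))^2dxdy\le C\theta^{-r}\ell^2\mathcal E_\Gamma(v).$$

Let $j<J$, and let $W$ be one of the $2^{jr}\lambda(A_j)$ cubes of $A_j^\Gamma$. Its diameter exceeds $\rho h$, and $\tilde f\ge T_j$ on it. The set $W\cap A_{j+1}^\Gamma$ has at least $2^{-r}$ of its volume. By Lemma 1, the squared difference between the means of $v$ over $W$ and over $W\cap A^\Gamma_{j+1}$ is at most

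$$C(\theta\ell2^{-j})^{2-r}T_j^{-2}\mathcal E_W(v).$$

Averaging over $W$, we get

$$(\bar v_{j+1}-\bar v_j)^2\le C(\theta\ell)^{2-r}\frac{4^{-j}}{T_j^2\lambda(A_j)}\,\mathcal E_\Gamma(v).$$

Sum the square roots and use (6) to obtain

$$(\bar v_J-\bar v_0)^2\le C(\theta\ell)^{2-r}\mathcal E_\Gamma(v). \tag{9}$$

Also $\ell^r\bar v_J^2\le\int_\Gamma v^2\pi$. Write $v=(v-\bar v_0)+(\bar v_0-\bar v_J)+\bar v_J$ on $\Gamma$, integrate the square and sum over the cells. This gives (8).

*Step 3: the regression function.* By (8), the continuous convex functional

$$v\mapsto\mathcal E(v)+\ell^{-2}\int(v-Q^*)^2\pi$$

is coercive on $L^2(S)$, so it has a minimizer $Q$. Truncation to $[1/4,3/4]$ does not increase it, so we may take $1/4\le Q\le3/4$.

Comparison with $Q^*$ and (7) give $\mathcal E(Q-Q^*)\le C$ and $\int(Q-Q^*)^2\pi\le C\ell^2$. By (8), $\|Q-Q^*\|_2^2\le C\theta^{-r}\ell^2$. We can therefore fix $\theta$ and $\ell$ so that $(f,Q)\in\mathcal O$ for all small $h$.

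Put $\tilde f_h=K_h*\tilde f$. Normalizing $\tilde f$ does not affect $\bar Q_h$, so the Euler equation for $Q$ reads

$$\tilde f\,\tilde f_h\,(Q-\bar Q_h)=h^2\ell^{-2}(Q^*-Q)\,\pi\quad\text{a.e. on }S .$$

Thus the bias vanishes outside $\Omega$, and

$$b(h)\le h^2\ell^{-2}\big/\inf_\Omega\tilde f_h . \tag{10}$$

*Step 4: bounded kernels.* By (3), $\tilde f_h\ge cT_J\ge c(\theta\ell/h)^a$ on $\Omega$. Hence $b(h)\le Ch^{2+a}$. Since $f\ge1/2$ on $S$, we have $f_h\ge c$ there, and so $V(h)\le C$. Lemma 2 gives the result.

*Step 5: kernels with a pole.* Here $p=1$ and $a=r$. Each $A_J^\Gamma$ is a single cube, and $T_J\lambda(A_J^\Gamma)=\mu:=(\theta\ell)^r$. Let $A_{J+1}^\Gamma\subset A_J^\Gamma$ be a concentric cube of side $s$, to be chosen after $h$ and $n$. Redefine $\Omega=\bigcup_\Gamma A_{J+1}^\Gamma$ and $\tilde f=f^\circ+g+\mu s^{-r}I_\Omega$, and change $f$ and $\pi$ accordingly.

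The added mass is $\theta^r$, and the proof of (7) is unchanged. Since $K_h(x-y)\ge\alpha h^{-r}$ for $x,y\in A_J^\Gamma$,

$$(\bar v_{J+1}-\bar v_J)^2\le2\alpha^{-1}\mu^{-2}h^{r+2}\mathcal E_\Gamma(v).$$

So for small $h$, (9) holds with $J+1$ in place of $J$. Hence (8) and Step 3 hold uniformly in $s$.

For all sufficiently small $s$, we have on $\Omega$

$$\tilde f_h\ge c\mu h^{-r}(h/s)^{\tau},\qquad (K^2)_h*\tilde f\le C\mu h^{-r}(h/s)^{2\tau}.$$

The second bound uses $2\tau<r$ and the fact that the mass outside the given small cube contributes an amount bounded as $s\to0$. By (10), we can choose $s$ so that $b(h)\le(nh^r)^{-1/2}$.

The set $\Omega$ contributes at most $C(h^r/\mu)^{1/2}$ to $V(h)$. On $S\setminus\Omega$ we have $f\le Cf_h$ a.e. Indeed, $f^\circ$ is bounded, $f_h\ge c$, and (3) applies to the dyadic cubes of side $\theta\ell2^{-J}$, on which $g$ is constant. So $S\setminus\Omega$ contributes at most $C\int_S((K^2)_h*f)^{1/2}\le C\|K\|_2$. Apply Lemma 2. ∎

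## 3. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Part (c) follows from the first case of Lemma 5, since $h\to0$.

For (a), write $a=a_p$, fix $\eta>0$ and take $H=\eta h^{-a}$. We check (4). Suppose first that $a=r/p$, and let $q$ be conjugate to $p$. For every $M$, Hölder's inequality gives

$$\sup f_h\le M+h^{-r/p}\|K\|_q\|fI_{\{f>M\}}\|_p .$$

Hence $\sup f_h=o(h^{-a})$, and $G^c$ is empty for large $n$.

Suppose next that $a=2/(p-2)$, so that $p>2$. On $G^c$ we have $f_h\le H^{2-p}f_h^{p-1}$. Since $\|f_h\|_p\le\|f\|_p$,

$$\int_{G^c}ff_h\le\eta^{2-p}h^2\,\|fI_{G^c}\|_p\,\|f\|_p^{p-1}.$$

This is $o(h^2)$ because $\lambda(G^c)\le1/H\to0$.

Thus Lemma 5 applies, with $c$ independent of $\eta$. The sum of two positive numbers is at least any weighted geometric mean of them, so

$$\Delta_n=\eta^{-1}h^{2+a}+(nh^r)^{-1/2}\ge\eta^{-r/(4+2a+r)}\,n^{-(2+a)/(4+2a+r)} . \tag{11}$$

Taking $\eta$ small proves the inequality in (a). As $\gamma_p<1/2$, the Borel–Cantelli lemma gives the almost sure statement.

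For (b), take $H=\eta=\max(1,\|f\|_\infty)$. Then $G^c$ is empty, and we use (11) with $a=0$. ∎

**Proof of Theorem 2.** In case (a) take $h=n^{-1/(4+2a_p+r)}$. The bound in Lemma 7 is then $O(n^{-\gamma_p})$. For critical $p$ it is $O(n^{-\gamma})$, provided $a$ is close enough to $a_p$. In case (b), let $h\to0$ so slowly that (ii) holds and $\limsup(nh^r)^{1/2}\varepsilon_n=\infty$.

In either case, Lemma 7 shows that each set

$$\mathcal O_k=\bigcup_{n\ge k}\{(f,Q)\in\mathcal P_p:\ ED(Q_n)<\varepsilon_n/k\}$$

is dense. It is also open. Indeed, $(f',Q')\to(f,Q)$ implies that $\int|Q'-Q|f\to0$ and that the laws converge in total variation. Hence $ED(Q_n)=E|Q_n(X)-Q(X)|$ is continuous for fixed $n$.

The laws with nonconstant $Q$ form another dense open set, and they satisfy (iii) and (iv). Intersect it with all the $\mathcal O_k$ and apply Baire's theorem. ∎

**Proof of Theorem 3.** We may suppose that $K$ is supported in the unit ball and $\rho\le1$, since rescaling $h$ by a constant does not affect the orders below. In both examples $Y$ takes the values 0 and 1 with equal probability, and $X$ has density $g_i$ given $Y=i$. Thus $f=(g_0+g_1)/2$ and $Q=g_1/(g_0+g_1)$.

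Each $g_i$ will be bounded apart from one singularity of size $O(|x-z_i|^{-a})$, where $z_0=0$ and $|z_1|=1$. Hence $f\in L^p$ for $1\le p<r/a$, and $\sup f_h\le Ch^{-a}$. Conditions (iii) and (iv) will be evident. The lower bound then follows from Lemma 5 with $H=Ch^{-a}$, from (11), and from the Borel–Cantelli lemma. By Lemma 2, it remains to show that

$$b(h)\le Ch^{2+a},\qquad\int ff_h^{-1/2}\le C. \tag{12}$$

*The case $r\ge3$.* Let $\Lambda$ be the density with characteristic function $(1+|t|^2)^{-1}$, and put $g_i=\Lambda(\cdot-z_i)$. The function $\Lambda$ is positive, decays exponentially, and satisfies $\Lambda(x)\asymp|x|^{2-r}$ near zero (Stein, 1970, Chapter V, §3). Away from zero it is smooth and $\Delta\Lambda=\Lambda$, where $\Delta$ is the Laplacian.

We use the mean value property of this equation. The average of a solution over a sphere of radius $t$, enclosing no singularity, is its value at the centre times the average of $e^{t\omega_1}$ over $|\omega|=1$. As $K$ is radial,

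$$K_h*\Lambda(x)=\kappa_h\Lambda(x)\quad\text{for }|x|>h,\qquad\text{with }\kappa_h\ge1 .$$

Therefore $\bar Q_h=Q$ and $f_h\ge f$ outside the two balls $|x-z_i|\le h$.

On the ball about $z_0$, both $g_0$ and $K_h*g_0$ are at least $ch^{2-r}$, while $g_1$ and $K_h*g_1$ are bounded. So $Q$ and $\bar Q_h$ are $O(h^{r-2})$ there, and the ball has $F$-measure $O(h^2)$. The other ball is symmetric. Thus $b(h)\le Ch^r$. For small $h$ we also have $\int ff_h^{-1/2}\le1+\int f^{1/2}<\infty$, which proves (12).

*The case $r\le2$.* Put

$$u_0=|x|^{-a}|x-z_1|^{a+2-r},\qquad u_1=|x|^{a+2-r}|x-z_1|^{-a},\qquad\psi=\chi\Big(\frac{x\cdot(x-z_1)}{|x|\,|x-z_1|}\Big),$$

where $\chi$ is smooth, positive on $[-1,0)$ and zero on $[0,1]$. Then $\psi$ is supported in the ball with diameter $[0,z_1]$. Let $g_i=c\,u_i\psi$. The normalizing constants agree by symmetry, so we may take $Q=u_1/(u_0+u_1)$.

Away from $z_0$ and $z_1$, differentiation gives

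$$\frac{\Delta u_0}{u_0}=\frac{\Delta u_1}{u_1}=\frac{a(a+2-r)}{|x|^2|x-z_1|^2}.$$

Moreover $\nabla\psi\cdot\nabla(u_1/u_0)=0$. For $r=1$ this holds because $\psi$ is locally constant. For $r=2$, identify the plane with the complex numbers. Then $u_1/u_0$ depends only on the modulus of $x/(x-z_1)$, and $\psi$ only on its argument. It follows that

$$(1-Q)g_1=Qg_0,\qquad(1-Q)\Delta g_1=Q\Delta g_0 . \tag{13}$$

By symmetry, consider only points of the support with $|x|\le|x-z_1|$. We have

$$2f_h(\bar Q_h-Q)=(1-Q)\,K_h*g_1-Q\,K_h*g_0 .$$

For $|x|\ge2h$, expand both convolutions by Taylor's formula. The odd terms vanish, and those of orders zero and two cancel by (13). Within distance $h$ of $x$, the fourth derivatives of $g_1$ are $O(|x|^{a-r-2})$ and those of $g_0$ are $O(|x|^{-a-4})$. Also $Q(x)\le C|x|^{2a+2-r}$. Hence

$$f_h(x)\,|\bar Q_h(x)-Q(x)|\le Ch^4|x|^{a-r-2}.$$

By (3), $\int_Wf/f_h\le h^r/\alpha$ for every cube $W$ of diameter $\rho h$. Summing over a tiling and using $a<2$, we find that these points contribute to $b(h)$ at most

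$$Ch^4\int_{|x|\ge h}|x|^{a-r-2}dx\le Ch^{2+a}.$$

On $|x|<2h$, both $Q$ and $\bar Q_h$ are $O(h^{2a+2-r})$, and this set has $F$-measure $O(h^{r-a})$. Its contribution is again $O(h^{2+a})$.

Finally, the support of $f$ meets $O(h^{-r})$ tiles, so $\int ff_h^{-1/2}\le(\int f/f_h)^{1/2}\le C$. This proves (12) and the theorem. ∎
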